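\documentclass[english,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb}
\usepackage{lmodern}

\newcommand{\If}{\leftarrow}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Defs}{\mathit{Defs}}
\newcommand{\Base}{\mathit{Base}}
\newcommand{\Definite}{\mathit{Definite}}
\newcommand{\diff}{\mathit{diff}}
\newcommand{\newp}{\mathit{newp}}
\newcommand{\TRule}[1]{\smallskip\noindent{\bf #1}\ }
\newcommand{\RCase}[1]{\smallskip\noindent$\bullet$ ({\bf #1})\ }

\title{Correctness Theorems for Fold/Unfold and Differential Replacement on
Constrained Horn Clauses: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fold/Unfold and Differential Replacement: A Direct Proof}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider the seven rules by which De~Angelis, Fioravanti, Pettorossi, and
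Proietti eliminate algebraic data types from Constrained Horn Clauses. Their
main result has two parts. If every definition used for folding is also
unfolded at an atom of its own level, then satisfiability of the final clauses
implies satisfiability of the initial ones (soundness). Under side conditions
on folding and differential replacement, the converse holds (completeness).
Their proof reduces both parts to adaptations of the correctness theory of
Tamaki and Sato.
We give a short, self-contained proof of both parts under the same hypotheses,
making one necessary convention explicit: an atom with a newly defined
predicate, if unfolded at all, is unfolded using its definition.
Soundness follows by taking a least counterexample. Each rule acts by a simple
edit at the top of a finite tree, and no edit increases a certain count of
nodes. We need no measures on clauses, no reordering of the transformation,
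and no construction of proofs in the intermediate programs.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

A common way of verifying a program is to encode it, together with its
specification, as a set of {\it Constrained Horn Clauses} (CHCs), and to ask a
solver whether that set has a model. When the program works on {\it algebraic
data types} (ADTs), the answer often depends on an inductive argument that the
solver cannot find. De~Angelis, Fioravanti, Pettorossi, and
Proietti~\cite{DFPP20,DFPP22} deal with this by rewriting the clauses until
only integers and booleans remain. They use the classical fold/unfold rules
and a rule of their own, {\it differential replacement}, which supplies the
lemmas that an inductive proof would need.

Their method rests on two theorems about a sequence
$P_0\Rightarrow\ldots\Rightarrow P_n$ of rule applications. The {\it Soundness
Theorem}~\cite[Theorem~1]{DFPP22} says that, under a Condition~(U) on the
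unfolding of definitions, $P_0$ is satisfiable if $P_n$ is. The {\it
Completeness Theorem}~\cite[Theorem~6]{DFPP22} gives the converse, under
Conditions~(E) and~(F) on folding and differential replacement.

The proof in~\cite{DFPP22} turns goals into definite clauses, presents four of
the rules as cases of a general goal replacement rule, and then invokes two
theorems on the preservation of least models. For these it refers to Tamaki
and Sato~\cite{TaS84,TaS86} and to Etalle and Gabbrielli~\cite{EtG96},
indicating how their results are to be adapted. The main difficulty, which is
to show that folding does not introduce circular reasoning, lies in those
cited results. The usual way to meet it is to show that, in each program of
the sequence, every true atom has a proof along which a suitable measure
decreases.

This paper contributes the following.

\smallskip
\noindent\hangindent=6mm
(1) We prove the Soundness Theorem, under Condition~(U), from first
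principles. We work with trees in which {\it only the top step} uses a
transformed clause, while all other steps use initial clauses or definitions.
A rule application then changes a tree by a single edit, and the theorem
follows by looking at a least counterexample.

\noindent\hangindent=6mm
(2) We prove the Completeness Theorem, under Conditions~(E) and~(F), by
checking that one fixed interpretation is a model of every $P_i$. This half
follows standard lines, and is included so that the whole result is proved
without appeal to any theorem on program transformation.

\smallskip
\noindent
The hypotheses are those of~\cite{DFPP22}. We only make explicit that an atom
with a newly defined predicate, if unfolded at all, is unfolded using its
definition. Without such a convention soundness fails
(Remark~\ref{rem:unfold}).

Section~\ref{sec:Example} shows the idea on an example, and
Section~\ref{sec:CHCs} fixes the terminology. Section~\ref{sec:Rules} states
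the rules and proves soundness, and Section~\ref{sec:Compl} proves
completeness. Section~\ref{sec:Related} compares our argument with the earlier
ones and says what it borrows from them.

\section{A Motivating Example}
\label{sec:Example}

We take a fragment of the {\it Reverse} example of~\cite{DFPP22}. The initial
clauses define list reversal by

{\small
\begin{verbatim}
    reverse([],[]).
    reverse([X|Xs],Ss) :- reverse(Xs,Rs), snoc(Rs,X,Ss).
\end{verbatim}
}

\noindent
and also contain the usual clauses for {\tt snoc}, which adds an element at
the end of a list, and for {\tt len}, which computes the length. To show that
reversal preserves length, one introduces two definitions:

{\small
\begin{verbatim}
D1. new(I,J) :- reverse(Xs,Rs), len(Xs,I), len(Rs,J).
D2. diff(X,J,J1) :- snoc(Rs,X,Ss), len(Ss,J1), len(Rs,J).
\end{verbatim}
}

\noindent
For a non-empty list, two unfolding steps turn {\tt D1} into {\tt C1} below.
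Differential replacement with {\tt D2} then gives {\tt C2}, and folding with
{\tt D1} gives the list-free clause~{\tt C3}:

{\small
\begin{verbatim}
C1. new(I1,J1) :- I1=I+1, reverse(Xs,Rs), len(Xs,I),
                  snoc(Rs,X,Ss), len(Ss,J1).
C2. new(I1,J1) :- I1=I+1, reverse(Xs,Rs), len(Xs,I),
                  len(Rs,J), diff(X,J,J1).
C3. new(I1,J1) :- I1=I+1, new(I,J), diff(X,J,J1).
\end{verbatim}
}

To see that the recursion in {\tt C3} is not circular, take an instance of
{\tt D1} with a true body and a list of length $m\geq 1$, and hang a proof
tree below each body atom. These trees contain $m+1$ nodes labelled
{\tt reverse}. Unfolding removes one of them. Differential replacement brings
in whole new trees, so the total size is of no use as a measure, but the new
trees contain no {\tt reverse} node. Folding only groups three trees under a
new node. Hence the recursive call in {\tt C3} has a proof with just $m$ nodes
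labelled {\tt reverse}.

In general, predicates are arranged in levels. We will count the nodes that
have the same level as the root, leaving out those whose predicate is used for
folding. If {\tt reverse} and {\tt new} have level~2 and the other predicates
have level~1, this is the count just made.

\section{Constrained Horn Clauses}
\label{sec:CHCs}

Variables are typed. The {\it basic types} are the integers and the booleans,
and the values of an ADT are the finite terms built with its constructors. A
{\it valuation}~$\sigma$ gives a value to every variable. For a substitution
$\vartheta$, the valuation $\vartheta\sigma$ maps $X$ to the value of
$X\vartheta$ under $\sigma$. A {\it constraint} is a quantifier-free formula
of linear integer arithmetic and booleans, possibly conjoined with equalities
between ADT terms. We say that $c$ {\it entails} $d$ if every valuation
satisfying $c$ satisfies $d$. The set of variables of an expression $e$ is
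$\vars(e)$.

An {\it atom} is an uninterpreted predicate applied to terms built from
variables and ADT constructors. Thus, as in~\cite{DFPP22}, arithmetic is
confined to constraints. Regarding basic values as constants, a valuation that
makes two atoms equal is a syntactic unifier of them. So, if $A\sigma=K\sigma$,
then $A$ and $K$ have a most general unifier, and for any such unifier
$\vartheta$ we have $\sigma=\vartheta\tau$ for some valuation $\tau$.

A {\it clause} has the form $H\If c,G$, where $H$ is an atom or $\false$, $c$
is a constraint, and $G$ is a conjunction of atoms. In a conjunction the order
of the atoms is ignored, but repetitions are kept. The clause is a {\it goal}
if $H$ is $\false$, and is {\it definite} otherwise. We write $\Definite(P)$
for the set of definite clauses in $P$. An {\it instance} of $H\If c,G$ is a
ground implication $H\sigma\If G\sigma$ such that $\sigma$ satisfies $c$.

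Let $N$ be a set of ground atoms, possibly together with $\false$. We write
$G\subseteq N$ if all atoms of $G$ are in $N$. We say that $N$ is {\it closed
under} a set $P$ of clauses if $H\in N$ whenever $H\If G$ is an instance of a
clause of $P$ and $G\subseteq N$. If moreover $\false\notin N$, then $N$ is a
{\it model} of $P$, and $P$ is {\it satisfiable}.

A {\it proof tree} for a set $P$ of definite clauses is a finite tree,
labelled by ground atoms, in which every node and its children are the head
and the body of an instance of a clause of $P$. The roots of the proof trees
form a model of $P$ that is contained in every other, the {\it least model}
$M(P)$. Hence an arbitrary set $P$ is satisfiable iff its goals hold in
$M(\Definite(P))$, in agreement with~\cite{DFPP22}.

We write $F(X,Y)$ for a conjunction of atoms whose variables are split into
disjoint tuples $X$ and $Y$. With respect to a set $P$ of definite clauses, it
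is
\begin{align*}
&\text{{\it functional} from $X$ to $Y$ if}
 && M(P)\models\forall X,Y,Z.\ F(X,Y)\wedge F(X,Z)\rightarrow Y\!=\!Z,\\
&\text{{\it total} from $X$ to $Y$ if}
 && M(P)\models\forall X\,\exists Y.\ F(X,Y).
\end{align*}
The notation $F(X;Y)$ indicates that both properties hold.

\section{Transformation Rules for Constrained Horn Clauses}
\label{sec:Rules}

We first recall the rules of~\cite{DFPP22} and then prove the Soundness
Theorem.

\subsection{The transformation rules}

Each predicate $p$ has a {\it level} $\ell(p)\in\mathbb N$, and an atom has
the level of its predicate. We put $\ell(\false)=\omega$, above all natural
numbers. A set of clauses is {\it stratified} if no clause in it has a body
atom of higher level than its head.

A {\it transformation sequence} $P_0\Rightarrow\ldots\Rightarrow P_n$ starts
from a stratified set $P_0$ and obtains each $P_{i+1}$ from $P_i$ by one of
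the rules below. Rule~R1 adds a clause, called a {\it definition}. Each of the
other rules removes a clause $C$ of $P_i$ and adds the clauses derived from
it. Let $\Defs_i$ be the set of definitions added in the first $i$ steps, and
let
\[
\Base_i=\Definite(P_0)\cup\Defs_i .
\]
In the step from $P_i$ to $P_{i+1}$, functionality and totality are meant with
respect to $\Base_i$, and the variables of a definition may be renamed before
it is used.

\medskip
\hrule
\TRule{(R1) Definition.}
Add a clause $\newp(X_1,\ldots,X_k)\If c,B$, where $\newp$ occurs in none of
$P_0,\ldots,P_i$, every predicate of $B$ occurs in $P_0$, and every variable
$X_j$ occurs in $c$ or $B$. The level of $\newp$ is the largest level of an
atom of $B$ (and $0$ if $B$ is empty).

\TRule{(R2) Unfolding.}
Let $C$ be $H\If c,G,A$, where $A$ is an atom. For each clause $K\If d,B$ of
$\Base_i$, renamed apart from $C$, such that $A$ and $K$ have a most general
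unifier $\vartheta$ and $(c,d)\vartheta$ is satisfiable, derive
$(H\If c,d,G,B)\vartheta$. We say that $C$ is unfolded {\it at} $A$.

\TRule{(R3) Folding.}
Let $C$ be $H\If c,G,B\vartheta$, where $K\If d,B$ is in $\Defs_i$, $c$
entails $d\vartheta$, and $\ell(H)\geq\ell(K)$. Derive $H\If c,G,K\vartheta$.

\TRule{(R4) Clause Deletion.}
Let the constraint of $C$ be unsatisfiable. Derive nothing.

\TRule{(R5) Functionality.}
Let $C$ be $H\If c,G,F(X,Y),F(X,Z)$, where $F(X,Y)$ is functional from $X$ to
$Y$. Derive $H\If c,Y\!=\!Z,G,F(X,Y)$.

\TRule{(R6) Totality.}
Let $C$ be $H\If c,G,F(X,Y)$, where $F(X,Y)$ is total from $X$ to $Y$ and no
variable of $Y$ occurs in $H$, $c$, or $G$. Derive $H\If c,G$.

\TRule{(R7) Differential Replacement.}
Let $C$ be $H\If c,G,F(X;Y)$, and let $\diff(Z)\If d,F(X;Y),R(V;W)$ be in
$\Defs_i$, where no variable of $W$ occurs in $C$, $c$ entails $d$, and
$\ell(H)>\ell(\diff)$. Derive $H\If c,G,R(V;W),\diff(Z)$.
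\smallskip
\hrule
\medskip

\begin{remark}\label{rem:unfold}
In~\cite{DFPP22} rule R2 draws its clauses from $P_0$ rather than $\Base_i$.
The two versions coincide when the predicate of $A$ occurs in $P_0$, and this
is the only case arising in the ADT removal algorithm of that paper. For any
other predicate, the literal wording would simply delete $C$, which cannot be
intended. Indeed, starting from the unsatisfiable set $\{\false\If p,\ \ p\}$,
one could define $\newp\If p$, unfold this definition, fold the goal into
$\false\If\newp$, and then delete the goal by unfolding it. So one must either
forbid the unfolding of such atoms or unfold them using their definitions. Our
version of R2 covers both readings.
\end{remark}

From now on we fix a transformation sequence, and put $\Base=\Base_n$ and
$M=M(\Base)$. All proof trees will be proof trees for $\Base$. We record two
facts.

\smallskip
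\noindent\hangindent=6mm
(a) {\it $\Base$ and all the $P_i$ are stratified.} Definitions are stratified
by the choice of their level, and hence R2 preserves stratification. So do R3
and R7, by their level conditions, while R4--R6 add no atoms.

\noindent\hangindent=6mm
(b) {\it $M$ agrees with $M(\Base_i)$ on the predicates occurring in
$P_0\cup\Defs_i$.} Indeed, later definitions have fresh head predicates, so a
proof tree for an atom with an earlier predicate never uses them. In
particular, every functionality or totality property assumed at some step
holds in $M$.

\subsection{Soundness of the transformation rules}

\begin{theorem}[Soundness]\label{thm:sound}
Suppose that a transformation sequence $P_0\Rightarrow\ldots\Rightarrow P_n$
built with rules {\rm R1--R7} has the following property\/$:$

\smallskip
\noindent\hangindent=8mm
\makebox[8mm][l]{\rm (U)}every definition $K\If d,B$ used in a folding step is
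itself unfolded, in an earlier or a later step, at an atom of level $\ell(K)$.

\smallskip
\noindent
Then satisfiability of $P_n$ implies satisfiability of $P_0$.
\end{theorem}

Neither Condition~(U) nor the level condition of R7 can be
omitted~\cite[Examples~1 and~2]{DFPP22}. Our proof consists of one definition
and two lemmas. Call a predicate a {\it folding predicate} if its definition
is used in some folding step of the sequence. No predicate of $P_0$ is a
folding predicate.

\begin{definition}\label{def:tree}
For a clause $C$ in $P_0\cup\ldots\cup P_n$, a {\em $C$-tree} is a tree whose
root and its children are the head and the body of an instance of $C$, and in
which the subtree at each child of the root is a proof tree. The {\em weight}
$w(T)$ of a $C$-tree $T$ is the number of its non-root nodes that have the
same level as the root and whose predicate is not a folding predicate.
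\end{definition}

Every clause of $\Base$ belongs to some $P_j$. Hence every proof tree is a
$D$-tree for some clause $D$ of $\Base$.

\begin{lemma}\label{lem:step}
Let $i<n$, let $C\in P_i$, and let $T$ be a $C$-tree. Then, for some
$C'\in P_{i+1}$, there is a $C'$-tree $T'$ with the same root as $T$ and with
$w(T')\leq w(T)$. If the step $P_i\Rightarrow P_{i+1}$ unfolds $C$ at an atom
that has the level of the root and whose predicate occurs in $P_0$, then $T'$
can be chosen with $w(T')<w(T)$.
\end{lemma}

\begin{proof}
If the step is an application of R1, or acts on a clause other than $C$, take
$C'=C$ and $T'=T$. Otherwise, let $\sigma$ be a valuation giving the instance
of $C$ at the top of $T$. Since $\sigma$ satisfies the constraint $c$ of $C$,
the rule is not R4. We go through the remaining rules, with the notation used
in their statements.

\RCase{R2} The node $A\sigma$ and its children form an instance of a clause
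$K\If d,B$ of $\Base$. This clause is in $\Base_i$, because later definitions
have fresh head predicates. As it is renamed apart from $C$, we may assume
that $\sigma$ gives this instance too. Then $A\sigma=K\sigma$, so
$\sigma=\vartheta\tau$ for some $\tau$, and $\tau$ satisfies
$(c,d)\vartheta$. Thus $(H\If c,d,G,B)\vartheta$ is in $P_{i+1}$ and has the
instance $H\sigma\If G\sigma,B\sigma$. Delete the node $A\sigma$ and attach
its children to the root. The weight does not increase. Under the additional
hypothesis of the lemma the deleted node was counted, so the weight decreases.

\RCase{R3} Since $c$ entails $d\vartheta$, the implication
$K\vartheta\sigma\If B\vartheta\sigma$ is an instance of the definition.
Insert a node $K\vartheta\sigma$ between the root and the children
$B\vartheta\sigma$. Its predicate is a folding predicate, so the weight is
unchanged.

\RCase{R5} The atoms of $F(X,Y)\sigma$ and $F(X,Z)\sigma$ are in $M$, so
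$Y\sigma=Z\sigma$ by functionality. Thus $\sigma$ satisfies the new
constraint. Delete the subtrees at the children $F(X,Z)\sigma$.

\RCase{R6} Delete the subtrees at the children $F(X,Y)\sigma$.

\RCase{R7} By totality of $R$, we can change $\sigma$ on $W$ so that
$R\sigma\subseteq M$. No variable of $W$ occurs in $C$, so $\sigma$ gives the
same instance of $C$ as before and still satisfies $c$, and hence $d$. As
$F\sigma\subseteq M$, the definition of $\diff$ yields $\diff(Z)\sigma\in M$.
Replace the subtrees at the children $F\sigma$ by arbitrary proof trees for
$\diff(Z)\sigma$ and for the atoms of $R\sigma$. By~(a), all their nodes have
level at most $\ell(\diff)<\ell(H)$, so none of them is counted.
\hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:descent}
Assume {\rm (U)}, and let $N$ be closed under $P_n$. Then $N$ contains the
root of every $C$-tree, for every $C$ in $P_0\cup\ldots\cup P_n$.
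\end{lemma}

\begin{proof}
Call such a tree {\it bad} if its root is not in $N$, and suppose that there
is a bad tree. Among the bad trees whose root has least level, choose one,
$T$, of least weight. By repeated use of Lemma~\ref{lem:step}, we may assume
that $T$ is a $C$-tree with $C\in P_n$.

Since $N$ is closed under $P_n$, some child $A$ of the root is not in $N$. The
subtree $S$ at $A$ is a proof tree. Hence it is a $D$-tree for some
$D\in\Base$, and it is bad. The level of $A$ is at most that of the root of
$T$ by~(a), and so the two levels are equal by the choice of $T$. Therefore
every node counted in $w(S)$ is also counted in $w(T)$.

If the predicate of $A$ is not a folding predicate, then the node $A$ is
counted in $w(T)$ but not in $w(S)$. So $w(S)<w(T)$, contrary to the choice of
$T$.

If it is a folding predicate, then $D$ is its definition. By~(U), some step
unfolds $D$ at an atom of level $\ell(A)$, and by R1 the predicate of that
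atom occurs in $P_0$. Lemma~\ref{lem:step}, applied to this step and to $S$,
gives a bad tree $S'$ with root $A$ and $w(S')<w(S)\leq w(T)$. This again
contradicts the choice of $T$.
\hfill$\Box$
\end{proof}

\noindent
{\it Proof of Theorem~\ref{thm:sound}.}
Let $N$ be a model of $P_n$. Since $\false\notin N$, Lemma~\ref{lem:descent}
shows that no goal $C$ of $P_0$ has a $C$-tree. In other words, no goal of
$P_0$ has an instance whose body is contained in $M$. As $M$ is also closed
under $\Definite(P_0)$, it is a model of $P_0$.
\hfill$\Box$

\section{Preserving Completeness}
\label{sec:Compl}

Rules R3 and R7 may make the body of a clause strictly weaker, and so the
converse of Theorem~\ref{thm:sound} needs restrictions on them. We use the two
conditions of~\cite{DFPP22}, with the notation of the corresponding rules.

\begin{definition}[Condition E]
{\rm In an application of R3, call a variable of the definition $K\If d,B$
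{\it local} if it does not occur in $K$. Condition~(E) requires that, for each
local variable $X$: (E1)~$X\vartheta$ is a variable that occurs in none of
$H$, $c$, $G$; and (E2)~$X\vartheta$ does not occur in $Y\vartheta$ for any
other variable $Y$ of $d$ or $B$.}
\end{definition}

\begin{definition}[Condition F]
{\rm In an application of R7, let $T_b$, $W_b$, and $Y_b$ be the variables of
basic type in $X\cup V$, $W$, and $Y$, respectively. Condition~(F) requires
that the head of the definition be $\diff(T_b,W_b,Y_b)$ and that:
(F1)~this atom is functional from $(T_b,W_b)$ to $Y_b$ with respect to
$\Base_i$; (F2)~no variable of $Y$ occurs in $V$ or $d$; and (F3)~no ADT
variable of $Y$ occurs in $H$, $c$, or $G$.}
\end{definition}

\begin{theorem}[Completeness]\label{thm:compl}
Suppose that, in a transformation sequence
$P_0\Rightarrow\ldots\Rightarrow P_n$ built with rules {\rm R1--R7}, all
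applications of {\rm R3} satisfy {\rm (E)} and all applications of {\rm R7}
satisfy {\rm (F)}. Then satisfiability of $P_0$ implies satisfiability
of~$P_n$.
\end{theorem}

For the proof, say that a valuation $\sigma$ {\it solves} a clause $H\If c,G$
if $\sigma$ satisfies $c$ and $G\sigma\subseteq M$.

\begin{lemma}\label{lem:back}
Under the hypotheses of Theorem~$\ref{thm:compl}$, let some step derive $C'$
from $C$, and let $\sigma$ solve $C'$. Then some valuation $\tau$ solves $C$
and gives $C$ the same ground head that $\sigma$ gives $C'$.
\end{lemma}

\begin{proof}
Five of the rules derive a clause from another one.

\RCase{R2} Take $\tau=\vartheta\sigma$. It satisfies $c$, and
$G\tau\subseteq M$. It also solves the clause $K\If d,B$ of $\Base$, so
$A\tau=K\tau\in M$.

\RCase{R3} We have $K\vartheta\sigma\in M$, and $K\If d,B$ is the only clause
of $\Base$ for its predicate. So some $\rho$ solves this clause and has
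$K\rho=K\vartheta\sigma$. By~(E), the $X\vartheta$ with $X$ local are distinct
variables. Let $\tau$ give each of them the value $X\rho$ and agree with
$\sigma$ elsewhere. By~(E1), $\tau$ agrees with $\sigma$ on $H$, $c$, and $G$.
By~(E2), $Y\vartheta\tau=Y\vartheta\sigma=Y\rho$ for every variable $Y$ of
$K$. Hence $B\vartheta\tau=B\rho\subseteq M$.

\RCase{R5} Take $\tau=\sigma$. Since $Y\sigma=Z\sigma$, we have
$F(X,Z)\sigma=F(X,Y)\sigma\subseteq M$.

\RCase{R6} By totality, changing $\sigma$ on $Y$ gives a valuation $\tau$ with
$F\tau\subseteq M$. This change does not affect $H$, $c$, or $G$.

\RCase{R7} By totality, changing $\sigma$ on $Y$ gives a valuation $\tau$ with
$F\tau\subseteq M$. The tuple $Y$ is disjoint from $X$, from $V$ and
$\vars(d)$ by~(F2), and from $W$ because $Y\subseteq\vars(C)$. Now $\sigma$
satisfies $c$, hence $d$, and $R\sigma\subseteq M$. It follows that $\tau$
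solves the definition of $\diff$. Thus $\diff(T_b,W_b,Y_b)$ holds in $M$ under
both $\sigma$ and $\tau$, and these valuations agree on $T_b$ and $W_b$.
By~(F1) they agree on $Y_b$ too. So they differ at most on the ADT variables
of $Y$, which by~(F3) do not occur in $H$, $c$, or $G$.
\hfill$\Box$
\end{proof}

\noindent
{\it Proof of Theorem~\ref{thm:compl}.}
If $P_0$ is satisfiable, then $M(\Base_0)$ is a model of $P_0$, and by~(b) so
is $M$. Suppose that $M$ is a model of $P_i$. A clause of
$P_{i+1}\setminus P_i$ is either a definition, and then it holds in $M$ by the
choice of $M$, or it is derived from a clause of $P_i$, and then it holds in
$M$ by Lemma~\ref{lem:back}. By induction, $M$ is a model of $P_n$.
\hfill$\Box$

\medskip
Thus, when (U), (E), and (F) all hold, $P_0$ and $P_n$ are equisatisfiable. We
also recover~\cite[Proposition~1]{DFPP22}, which allows (F1) to be tested on
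the final clauses.

\begin{corollary}
Assume {\rm (U)}. Then $M\subseteq M(\Definite(P_n))$. Consequently, an atom
that is functional with respect to $\Definite(P_n)$ is functional with respect
to every $\Base_i$.
\end{corollary}

\begin{proof}
The set $M(\Definite(P_n))\cup\{\false\}$ is closed under $P_n$, so by
Lemma~\ref{lem:descent} it contains the root of every proof tree. The second
claim follows because $M(\Base_i)\subseteq M$ and functionality passes to
subsets.
\hfill$\Box$
\end{proof}

\section{Related Work and Conclusions}
\label{sec:Related}

The rules, the conditions, and the statements of both theorems are due to
De~Angelis, Fioravanti, Pettorossi, and Proietti. Soundness appeared
in~\cite{DFPP20} and completeness in~\cite{DFPP22}, and later work on contract
verification builds on this theory~\cite{DFPP22b}. Our two cases for R7
rephrase, in terms of valuations, the computations in Lemmas~1 and~3
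of~\cite{DFPP22}. The rest of Section~\ref{sec:Compl} is the familiar partial
correctness argument for fold/unfold systems.

The closest predecessor of our soundness proof is that of Tamaki and
Sato~\cite{TaS84,TaS86}. (For the report~\cite{TaS86} we rely on the account
in~\cite{DFPP22}.) From them we take the ideas of counting nodes in proofs
from the initial program, of not charging for the use of a definition, and of
letting levels take priority over sizes. Their scheme assigns a measure to
each true atom, by minimizing over its proofs, and maintains as an invariant
that each intermediate program has proofs consistent with that measure. With
levels, the measure is a tuple of weights. Etalle and Gabbrielli~\cite{EtG96}
extend the fold/unfold theory to constraint logic programs. Fioravanti,
Pettorossi, and Proietti~\cite{FPP04} add negation, again by carrying
consistent proof trees along the sequence, and they already order trees by a
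pair consisting of a stratum and a size.

Roychoudhury, Narayan Kumar, Ramakrishnan, and Ramakrishnan~\cite{RKRR99}
abstract this scheme into a framework in which clauses carry measures that the
rules update. Pettorossi and Proietti~\cite{PeP08} instead add arguments to
the predicates, transform the annotated program into a terminating one, and
erase the annotations. Pettorossi, Proietti, and Senni~\cite{PPS12} obtain
clause measures by solving constraints collected during the transformation.
These frameworks justify transformations that R1--R7 do not allow, and our
argument is not meant to replace them in that role.

For R1--R7, however, their apparatus can be dispensed with. Unfolding and
folding use only clauses of $\Base$, so everything below the root of a tree
can remain a proof from $\Base$. As a result, Lemma~\ref{lem:step} involves no
induction, no minimal proofs, and no consistency invariant, and it does not
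use Condition~(U). That condition enters only in the last paragraph of the
proof of Lemma~\ref{lem:descent}, where it is irrelevant whether the unfolding
comes before or after the folding. Hence the sequence need not be reordered.
Moreover, the transformed clauses are never required to be true in $M$, so
steps that weaken a body need no separate adaptation. The overall pattern,
following a counterexample through local steps until an unfolding makes it
smaller, is the one used to justify cyclic proofs; see Brotherston and
Simpson~\cite{BrS11}. What we add is Definition~\ref{def:tree}, which makes
this pattern apply directly to a transformation sequence.

Finally, the direct proof bypasses the general goal replacement rule
of~\cite{DFPP22}, and this avoids a delicate point. The level condition on
that rule concerns the atoms of the new body that were not in the old one, and
it must be read as counting repetitions. Otherwise, with the fact $p$ and the
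definition $\newp\If p,p$, one could unfold the definition to $\newp\If p$,
duplicate $p$, and fold to $\newp\If\newp$, thereby losing the atom $\newp$.
In our terms, duplication copies a subtree and may raise the weight.
Lemma~\ref{lem:step} shows that the weight never needs to rise under R1--R7.

\end{document}
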